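# MirrorPath: An Optimal Search Algorithm for the Sufficiency–Necessity Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Search-based visual attribution selects $k$ of $n$ image regions by maximizing a score that rewards both recovering the model response on insertion and destroying it on deletion. Gu et al. showed that this score is submodular only when it is modular, and they designed PhaseWin to imitate greedy search on it cheaply. We ask whether greedy search is the right algorithm to imitate. We answer this for all responses that are the sum of a monotone submodular part and a monotone supermodular part, with no bound on curvature and no access to the parts. Such a response cannot be maximized within any constant factor, but its score can. Greedy search has worst-case ratio exactly $1-\Omega\approx0.4329$, where $\Omega e^{\Omega}=1$. Our algorithm, MirrorPath, achieves $1/2-\varepsilon$ in expectation with $O(\varepsilon^{-3}n\log(en/k))$ evaluations, once $k$ exceeds a constant depending on $\varepsilon$. Exceeding $1/2$ by a constant requires exponentially many evaluations.

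## 1 Introduction

A visual explanation names a few image regions that account for a prediction. Let $U$ be the set of regions, and let $G(X)$ be the model's response when only $X$ is visible. Methods such as LIMA [2], VPS [3] and PhaseWin [1] search for regions that are both sufficient and necessary. In the formulation of [1], the objective is

$$F(X)=G(X)+G(U)-G(U\setminus X).$$

Gu et al. [1] prove that a submodular $F$ must be modular, so the classical greedy guarantee does not apply. They also observe that real responses show both redundancy and synergy. They then accelerate greedy search, which serves as their reference for quality.

Two questions remain. The first is why greedy search should work in the presence of synergy. The guarantee in [1] assumes that $F$ is a block-level submodular function up to a small residual, whereas unrestricted synergy usually makes maximization inapproximable. The second is whether an efficient algorithm can have a better guarantee than greedy search.

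We study both for responses that add a redundant part to a synergistic part. Synergy under insertion is redundancy under deletion. Consequently, $F$ is the sum of one hidden submodular function and its dual. The hidden function cannot be queried. However, integrating the gains of $F$ along half of a centrally symmetric path produces a point of its base polytope. That point bounds the necessity of every subset at once, and MirrorPath uses it to correct its estimates of marginal gain.

Our contributions are as follows.

- We give a $(1/2-\varepsilon)$-approximation that queries only $F$. For fixed $\varepsilon$ it uses $O(n)$ evaluations when $k=\Theta(n)$, the regime in which greedy search is quadratic.
- We show that $1/2$ is optimal, even for submodular responses.
- We determine the exact ratio of greedy search. The lower bound holds at every prefix and allows outdated cached gains.

## 2 Related Work

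### 2.1 Subset Search for Attribution

The score and its non-submodularity are taken from [1], which builds on [2], [3]. The approximation theorem of [1] imposes a block structure on $F$ and incurs an additive residual loss. Our hypothesis concerns $G$, and our bounds are purely multiplicative. We know of no earlier determination of the approximability of $F$ under this hypothesis.

### 2.2 Maximization Beyond Submodularity

The closest result is due to Bai and Bilmes [4]. For a monotone submodular plus a monotone supermodular function, with curvatures $c_1$ and $c_2$, they prove the greedy ratio $(1-e^{-(1-c_2)c_1})/c_1$. They also show that no constant ratio is possible when $c_2=1$. Their theorem applies to the decomposition (1) below, but its bound vanishes as soon as two informative regions duplicate each other. Being within a constant factor of a submodular function is also insufficient in general [5]. Once (1) is known, the classical argument [6] gives $(1-1/e)/2\approx0.316$.

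### 2.3 Techniques Used Here

Weighted averages of gradients come from non-oblivious search [7], [8]. Combining them with a linear term is due to Sviridenko, Vondrák and Ward [9]. Their term adds up single-element deletion losses, all of which may be zero here. Pairing a path with its mirror image is familiar from antithetic Shapley sampling [10].

We also use the reduction from linear upper bounds to online learning [11], capped multiplicative weights [12], and a variant of Kuhnle's one-pass estimate [13]. The greedy analysis treats steps inside the optimum separately, as in [14]. The hard instance adapts a construction of Svitkina and Fleischer [15]. The main new ingredient is the linear upper bound of Lemma 3.

## 3 Method

### 3.1 Problem Setup

Let $|U|=n$, and normalize $G(\varnothing)=0$. For a set function $K$ on $U$, write

$$\Delta_K(i\mid X)=K(X\cup\{i\})-K(X),\qquad K^*(X)=K(U)-K(U\setminus X).$$

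Thus $F=G+G^*$. Put $\mathrm{OPT}_k=\max_{|X|\le k}F(X)$. Once $G(U)$ is known, an evaluation of $F$ costs two evaluations of $G$.

For a vector $y$, write $y(X)=\sum_{i\in X}y_i$. The random set $R(z)$ contains each $i$ independently with probability $z_i$.

**Assumption 1 (Mixed evidence).** $G=G_{\rm red}+G_{\rm syn}$, where both parts are monotone and vanish at $\varnothing$, $G_{\rm red}$ is submodular, and $G_{\rm syn}$ is supermodular.

This covers every nonnegative combination of OR and AND features of the regions, with arbitrary sizes and overlaps.

Define $H=G_{\rm red}+G_{\rm syn}^*$. Duality is a linear involution that preserves monotonicity and exchanges submodularity with supermodularity. Hence $H$ is monotone submodular, and

$$F=H+H^*,\qquad \Delta_F(i\mid X)=\Delta_H(i\mid X)+\Delta_H\bigl(i\mid U\setminus(X\cup\{i\})\bigr)\quad(i\notin X).\tag{1}$$

In particular, $F$ is monotone, $\Delta_F\ge\Delta_H$, and $H\le F\le2H$.

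*Remark 1.* The response does not determine $H$. On two regions, $G(X)=|X|$ admits $H=G$. It also equals OR plus AND, which gives $H=2\,\mathrm{OR}$.

### 3.2 Mirror-Path Search

The algorithm first fixes a threshold $\tau$ and a small anchor set $S_0$. On $V=U\setminus S_0$ it works with the clipped gains

$$D_i(z)=\mathbb E\min\bigl\{2\tau,\ \Delta_F\bigl(i\mid S_0\cup(R(z)\setminus\{i\})\bigr)\bigr\}.\tag{2}$$

Given $x\in[0,1]^V$, let $C=\{i:x_i>1/2\}$ and $L=V\setminus C$. Write points as $(z_C,z_L)$, with scalars denoting constant vectors. Set

$$p_1=(\tfrac12,0),\qquad p_2=(\tfrac12,x_L),\qquad p_3=(\tfrac12,\tfrac12),\qquad q=(x_C,0).$$

With $I_i(p,p')=(p'_i-p_i)\int_0^1D_i(p+t(p'-p))\,dt$, define

$$Y=I(0,p_1)+I(p_1,p_2)+I(p_2,p_3),\qquad A=I(0,p_1)+I(p_1,q)+I(q,x).$$

So $Y$ accumulates gains on the way to the centre of the cube, and $A$ accumulates them on the way to $x$. Next let

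$$w(t)=\min\{4(2-t)^{-3},\,2e^{t-1}\},\qquad \eta=\int_0^1w(t)\,dt-1,\qquad \mu=\int_0^1t\,w(t)\,dt,$$

and $c_i=\min\{\mu x_i,\eta\}$. The search direction $v=v(x)$ is

$$v_i=\begin{cases}Y_i+\dfrac{1-x_i}{x_i}A_i,& i\in C,\\[2mm] (1-\eta+c_i)Y_i+\displaystyle\int_0^1w(t)(1-tx_i)D_i(x_C,tx_L)\,dt,& i\in L.\end{cases}\tag{3}$$

Only five line segments occur in (3). To estimate $v$, draw $t$ uniformly, sample one set at the corresponding point of each segment, and compute its clipped gains. This takes $O(n)$ evaluations. The resulting estimate $\hat v$ is unbiased. The coefficients in each coordinate are nonnegative and sum to at most $5/2$, so $0\le\hat v_i\le5\tau$.

**Algorithm 1: MirrorPath.** The input is $U,k,F,\varepsilon$.

1. *Calibration.* Start from $B=\varnothing$ and scan $U$ once, adding $i$ when $\Delta_F(i\mid B)\ge F(B)/k$. Set $M=4F(B)$ and $\tau=M/(\varepsilon k)$. If $M=0$, return $\varnothing$.
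2. *Anchoring.* Start from $S_0=\varnothing$ and scan $U$ once, adding $i$ when $\Delta_F(i\mid S_0)>\tau$.
3. *Reweighting.* Let $r=(1-2\varepsilon)k$, $T=\lceil160\varepsilon^{-3}\ln(en/k)\rceil$, and $x^1_i=r/n$. For $j=1,\dots,T$, draw an estimate $\hat v^j$ of $v(x^j)$ and set
$$\tilde x_i=x^j_i\Bigl(1+\frac{\varepsilon\hat v^j_i}{5\tau}\Bigr),\qquad x_i^{j+1}=\min\{1,\lambda\tilde x_i\},$$
where $\lambda\in(0,1]$ is largest subject to $x^{j+1}(V)\le r$.
4. *Sampling.* Draw $J$ uniformly from $\{1,\dots,T\}$. Return $S_0\cup R(x^J)$ if it has at most $k$ elements, and $\varnothing$ otherwise.

### 3.3 Theoretical Guarantees

**Theorem 1 (Approximation and complexity).** Let $0<\varepsilon<1/6$ and $6\varepsilon^{-3}\le k\le n$. Under Assumption 1, MirrorPath makes $O(\varepsilon^{-3}n\log(en/k))$ evaluations and returns $S$ with $|S|\le k$ and

$$\mathbb E F(S)\ge(\tfrac12-3\varepsilon)\,\mathrm{OPT}_k.$$

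For fixed $\varepsilon$, smaller $k$ can be handled exactly in polynomial time by enumeration.

**Theorem 2 (Optimality).** Let $0<\varepsilon<1/2$ and $n\ge11k/\varepsilon$. Suppose a randomized algorithm makes at most $Q$ evaluations of $G$ and returns $|S|\le k$ with $\mathbb EF(S)\ge(\frac12+\varepsilon)\mathrm{OPT}_k$ for every monotone submodular $G$. Then $Q+1\ge\varepsilon2^{\varepsilon k-1}$.

**Greedy search.** Let $\pi$ be an ordering with prefixes $P_t$, and let $0<\kappa\le1$. Call $\pi$ *$\kappa$-greedy* if, for every $t<n$ and $i\notin P_t$, there is some $s\le t$ with

$$\Delta_F(\pi_{t+1}\mid P_t)\ge\kappa\,\Delta_F(i\mid P_s).$$

Exact greedy search and its lazy version are both $1$-greedy, although they may produce different orderings. A PhaseWin run that meets the selection condition of [1] and discards no candidate is $\kappa_1$-greedy, with $\kappa_1$ as defined there.

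**Theorem 3 (Exact greedy ratio).** Let $\rho_\kappa\in(0,\kappa)$ solve $\rho=1-e^{\rho-\kappa}$. Under Assumption 1, every $\kappa$-greedy ordering satisfies

$$F(P_k)\ge\rho_\kappa\,\mathrm{OPT}_k\qquad\text{for all }k.$$

For exact greedy search, the constant $\rho_1=1-\Omega$ is best possible, even for submodular $G$ and any tie-breaking rule.

Section 4 proves the negative statements. The remaining proofs are in Appendix C.

## 4 Worst-Case Instances

### 4.1 A Hidden Necessary Set

*Proof of Theorem 2.* Let $\ell=\lfloor\varepsilon k\rfloor$, and let $O$ be a uniformly random $k$-set. Define $G_0(X)=\min\{n-k,|X|\}$ and

$$G_O(X)=\min\bigl\{n-k,\ |X\cap O|+\min\{|X\setminus O|,\,n-2k+\ell\}\bigr\}.$$

This is the rank function of a truncated partition matroid, so it is monotone submodular. The duals are

$$G_0^*(X)=\max\{0,|X|-k\},\qquad G_O^*(X)=\max\{0,\ |X|-k,\ |X\cap O|-\ell\}.$$

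They can differ only if $|X|<2k$ and $|X\cap O|>\ell$. For a fixed $X$, this has probability at most

$$\binom{2k}{\ell+1}\Bigl(\frac kn\Bigr)^{\ell+1}\le\Bigl(\frac{2ek}{\varepsilon n}\Bigr)^{\ell+1}\le2^{-\varepsilon k}.$$

Fix the algorithm's random bits and run it on $G_0$. Apply this bound to the complements of its queries and to its output $S$. With probability at least $1-(Q+1)2^{-\varepsilon k}$, the run on $G_O$ is identical and $G_O^*(S)=0$. In that case $F(S)\le k$, whereas $F(O)=2k-\ell$. The expected ratio is therefore at most

$$\frac1{2-\varepsilon}+(Q+1)2^{-\varepsilon k}\le\frac12+\frac\varepsilon2+(Q+1)2^{-\varepsilon k}.\qquad\square$$

*Remark 2.* The supermodular response $G_O^*$ has the same score. By the same argument, an algorithm with few queries almost always returns a set of response zero, although $G_O^*(O)=k-\ell$. Thus Theorems 1 and 3 have no analogue for $G$ itself. Under Assumption 1, symmetrization is what makes approximation possible.

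### 4.2 A Tight Instance for Greedy Search

Let $\gamma=1-1/k$, $j=\lfloor\Omega k\rfloor$ and $h=\gamma^j$. The regions are $O=\{o_1,\dots,o_k\}$, pairs $u_s,u'_s$ for $1\le s\le j$, and a set $N$ of size $2k$. Take the monotone submodular response

$$G(X)=\sum_{s=1}^j\sum_{l=1}^k\frac{\gamma^{s-1}}{k^2}\mathbf 1\bigl[X\cap\{u_s,u'_s,o_l\}\ne\varnothing\bigr]+\frac hk\min\{|X\cap O|,k-1\}+\frac hk\min\{|X\cap N|,k\}.$$

Suppose fewer than $k$ regions have been chosen, all from $\{u_1,\dots,u_j\}\cup N$. Then every marginal gain of $G^*$ is zero.

After $u_1,\dots,u_{s-1}$, the largest gain is $\gamma^{s-1}/k$, attained by $u_s$, $u'_s$ and every $o_l$. After $u_j$, the largest gain is $h/k$, attained on $N$ and $O$. Greedy search may therefore take $u_1,\dots,u_j$ and then $k-j$ regions of $N$. Adding an arbitrarily small positive multiple of $|X\setminus O|$ to $G$ forces this run, up to symmetry.

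Its score is $1-hj/k$, while $F(O)=1-h+2h\gamma$. As $k\to\infty$, we have $h\to e^{-\Omega}=\Omega$. The ratio of these scores tends to $(1-\Omega^2)/(1+\Omega)=1-\Omega$.

## 5 Conclusion

For responses that add redundancy to synergy, the sufficiency–necessity score has approximation threshold exactly $1/2$. Greedy search achieves only $1-\Omega$, while near-linearly many evaluations suffice to approach the threshold for large $k$.

These are worst-case results under Assumption 1. We report no experiments, and the constants in MirrorPath are large. The algorithm returns a set for a given $k$. Whether one efficiently computed ordering can approach $1/2$ at every prefix remains open.

## Appendix A. Submodularity and Multilinear Extensions

Let $K$ be monotone submodular on $V$ with $K(\varnothing)=0$, and let $f(z)=\mathbb EK(R(z))$. We use three standard facts.

**(F1)** The gradient $\nabla f$ is nonnegative and nonincreasing in $z$. Hence $f(z')\le f(z)+\langle\nabla f(z),z'-z\rangle$ for $z'\ge z$.

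**(F2)** The multilinear extension dominates the Lovász extension [16]: $f(z)\ge\int_0^1K(\{i:z_i>s\})\,ds$.

**(F3)** Along any nondecreasing polygonal path from $0$ to $1$, the vector $y_i=\int\partial_if(z)\,dz_i$ is a *base* of $K$. This means that $y\ge0$, $y(V)=K(V)$, and $y(X)\le K(X)$ for all $X$. The last property follows by integrating $\partial_if(z)\le\partial_if(z\wedge\mathbf 1_X)$ and summing over $i\in X$.

Define the mirrored gradient

$$D^K(z)=\nabla f(z)+\nabla f(1-z).$$

The vectors $Y,A,v$ of Section 3.2 depend linearly on $D$. We write $Y^K,A^K,v^K$ for their values when $D=D^K$.

The path $0\to p_1\to p_2\to p_3$, followed by its reflection through the centre, is nondecreasing from $0$ to $1$. Integrating $D^K$ over its first half is the same as integrating $\nabla f$ over the whole path. By (F3), **$Y^K$ is a base of $K$**.

## Appendix B. Monotonicity Alone Is Insufficient

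**Proposition 1.** Let $k<n/2$. Over all monotone responses, an algorithm making $Q$ evaluations has worst-case expected ratio at most $(Q+1)2^{-k}$.

*Proof.* Choose a random $k$-set $O$. Let $G(X)=1$ if $O\subseteq X$ or $|X|>n/2$, and let $G(X)=0$ otherwise. For $|S|\le k$ we have $F(S)=\mathbf 1[S=O]$. A fixed set of size at most $n/2$ contains $O$ with probability at most $2^{-k}$. Take a union bound over the queries and output of the run on $\mathbf 1[|X|>n/2]$. $\square$

## Appendix C. Proofs of the Main Theorems

Throughout, $\mathrm{OPT}=\mathrm{OPT}_k$. Integrals without limits are over $t\in[0,1]$.

**Lemma 1 (Calibration and anchors).** We have $\mathrm{OPT}\le M\le32\,\mathrm{OPT}$. If $M>0$, then $|S_0|\le\varepsilon k$ and $\Delta_H(i\mid S_0)\le\tau$ for all $i\in V$.

*Proof.* By (1) and submodularity, every $i\notin B$ has $\Delta_H(i\mid B)\le F(B)/k$ at the end of the scan. Thus an optimal set $O$ satisfies $F(O)\le2H(O)\le2(H(B)+F(B))\le M$.

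Let $B'$ consist of the last $\min\{2k,|B|\}$ accepted regions. Since $(1+1/k)^{2k}\ge4$, we have $F(B\setminus B')\le F(B)/4$. Therefore

$$F(B)/2\le H(B)\le H(B')+H(B\setminus B')\le2\,\mathrm{OPT}+F(B)/4,$$

which gives $M\le32\,\mathrm{OPT}$.

If there were more than $\varepsilon k$ anchors, the first $\lfloor\varepsilon k\rfloor+1\le k$ of them would have score greater than $M$, which is impossible. The last claim again follows from (1) and submodularity. $\square$

**Lemma 2 (The weight).** We have $0.155\le\eta\le0.18$ and $0.5\le\mu\le0.72$. For $s\in[0,\frac12]$ and $t\in[0,1]$, define $W(t)=\int_t^1w$ and

$$\xi(s)=(1-\eta)s-(1-s)\min\{\mu s,\eta\},\qquad \sigma(t,s)=2-W(t)-(1-ts)w(t)-\xi(s).$$

Then

$$0\le\xi(s)\le\tfrac12-\eta,\qquad \sigma(t,s)\ge0,\qquad s\int\sigma(t,s)\,dt\ge(1-2s)\xi(s).$$

*Proof.* Write $w_1=4(2-t)^{-3}$ and $w_2=2e^{t-1}$. The ratio $w_1/w_2$ is increasing, and at $t=1/2$ it equals $16\sqrt e/27\in(0.977,1)$. Hence $w=w_1$ on $[0,\frac12]$, and $0.977w_2\le w\le w_2$ on $[\frac12,1]$. Integration gives

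$$\tfrac7{18}+0.977(2-2e^{-1/2})\le1+\eta\le\tfrac7{18}+2-2e^{-1/2},\qquad \mu\le\tfrac19+e^{-1/2}.$$

Also $\mu\ge(1+\eta)/2$, because $w$ is increasing. The numerical bounds follow.

Next,

$$\xi(s)=\max\{(1-\eta-\mu)s+\mu s^2,\ s-\eta\}.$$

This function is nonnegative and convex, with $\xi(0)=0$ and $\xi(\frac12)=\frac12-\eta$. That proves the first inequality.

Since $\sigma$ is concave in $s$, it suffices to check the second inequality at the endpoints. At $s=0$, the bound $w\le w_2$ gives $W+w\le2$. At the other endpoint,

$$\sigma(t,\tfrac12)=\tfrac12+\int_0^tw-(1-t/2)w(t).$$

This vanishes at $t=0$. It is nondecreasing, because $w'\le3w/(2-t)$ on both pieces of $w$.

Finally, $\int\sigma\,dt=1-\eta-\mu+\mu s-\xi(s)$. The third inequality is therefore equivalent to

$$(1-\eta-\mu)s+\mu s^2\ge(1-s)\xi(s).$$

This is immediate on the first branch of $\xi$. On the second branch it reads $(1+\mu)s^2-(\mu+2\eta)s+\eta\ge0$. The discriminant is $\mu^2-4\eta(1-\eta)\le0.5184-0.5239<0$. $\square$

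**Lemma 3 (Linear upper bound).** For $K$ as in Appendix A, every $x\in[0,1]^V$, and every $O\subseteq V$,

$$K(O)+Y^K(O)\le2A^K(V)+\langle v^K,\mathbf 1_O-x\rangle.$$

*Proof.* Drop the superscript $K$. Put $O_C=O\cap C$, $O_L=O\cap L$, and $a_i(t)=D_i(x_C,tx_L)$. Note that $D\ge\nabla f$. We bound the left side by an affine function of $\mathbf 1_O$ with slope $v$, and then evaluate that function at $x$.

*Step 1: coordinates in $C$.* These coordinates contribute to $A$ only at points below $q$. By (F1),

$$f(q)\le A(C),\qquad x_i\,\partial_if(q)\le A_i\quad(i\in C).$$

Let $g(z)=f(x_C,z)-f(q)$. This is the multilinear extension of a normalized monotone submodular function on $L$. Apply (F1) to $K(O)\le f(x_C\vee\mathbf 1_{O_C},\mathbf 1_{O_L})$ to obtain

$$K(O)\le f(q)+g(\mathbf 1_{O_L})+\sum_{i\in O_C}\frac{1-x_i}{x_i}A_i.\tag{4}$$

*Step 2: comparison of two bases.* Let $\Gamma$ be the nondecreasing path $0\to x_L\to1-x_L\to1$ in $[0,1]^L$. For $i\in L$, the construction of $Y$ gives

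$$Y_i=\int_\Gamma\partial_if(\tfrac12,z)\,dz_i.$$

Define $y_i=\int_\Gamma\partial_if(x_C,z)\,dz_i$. Then $y$ is a base for $g$ by (F3), and $y_i\le Y_i$ by (F1). The total difference $\delta=Y(L)-y(L)$ satisfies

$$\delta=f(\tfrac12,1)-f(p_1)-f(x_C,1)+f(q)\le f(q)-f(p_1)\le A(C)-Y(C).\tag{5}$$

*Step 3: coordinates in $L$.* Apply (F2) to $g$ at $tx_L\vee\mathbf 1_{O_L}$. For levels $s<t\eta/\mu$, bound the value of the level set from below using the base $y$. For the remaining levels, bound it from below by $g(\mathbf 1_{O_L})$. This gives

$$g(tx_L\vee\mathbf 1_{O_L})\ge\Bigl(1-\frac{t\eta}\mu\Bigr)g(\mathbf 1_{O_L})+\frac t\mu\Bigl(\eta\,y(O_L)+\sum_{i\in L\setminus O}c_iy_i\Bigr).$$

On the other hand, (F1) gives

$$g(tx_L\vee\mathbf 1_{O_L})\le\sum_{i\in L}x_i\int_0^ta_i(s)\,ds+\sum_{i\in O_L}(1-tx_i)a_i(t).$$

Integrate both bounds against $w$. The coefficient of $g(\mathbf 1_{O_L})$ becomes $1$. Since $c_i\le\eta$, replacing $y$ by $Y$ costs at most $\eta\delta$. Hence

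$$g(\mathbf 1_{O_L})\le\sum_{i\in L}x_i\int Wa_i+\sum_{i\in O_L}\int(1-tx_i)wa_i-\eta Y(O_L)-\sum_{i\in L\setminus O}c_iY_i+\eta\delta.$$

Together with (3) and (4), this shows that $K(O)+Y(O)\le\Lambda(\mathbf 1_O)$, where

$$\Lambda(z)=f(q)+\eta\delta+\sum_{i\in L}\Bigl(x_i\int Wa_i-c_iY_i\Bigr)+\langle v,z\rangle.$$

It remains to show that $\Lambda(x)\le2A(V)$.

*Step 4: the value at $x$.* Fix $i\in L$, so that $A_i=x_i\int a_i$. Since $x_C\ge1-x_C$,

$$\partial_if(x_C,1-tx_L)\le\partial_if(1-x_C,1-tx_L).$$

The first and last segments of $\Gamma$ therefore contribute at most $A_i$ to $y_i$ in total. The middle segment contributes at most $(1-2x_i)\partial_if(x)$, and $\partial_if(x)\le a_i(t)$ for every $t$. By Lemma 2,

$$\xi(x_i)y_i\le\xi(x_i)A_i+x_i\int\sigma(t,x_i)a_i(t)\,dt.$$

By the definition of $\sigma$, the terms of $\Lambda(x)$ indexed by $i$ satisfy

$$x_i\int\bigl(W+(1-tx_i)w\bigr)a_i+\xi(x_i)Y_i\le2A_i+(\tfrac12-\eta)(Y_i-y_i).$$

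For $i\in C$ we have $A_i\ge Y_i$ and $x_i>1/2$, so

$$x_iv_i=x_iY_i+(1-x_i)A_i\le\tfrac12(A_i+Y_i).$$

Sum these bounds, and then use $f(q)\le A(C)$ and (5):

$$\Lambda(x)\le f(q)+\tfrac12\delta+\tfrac12\bigl(A(C)+Y(C)\bigr)+2A(L)\le2A(V).\qquad\square$$

**Lemma 4 (Clipping).** Let $v$ be computed from the clipped gains (2). For every $x\in[0,1]^V$ and $O\subseteq U$,

$$F(O)\le2\,\mathbb EF(S_0\cup R(x))+\langle v,\mathbf 1_{O\cap V}-x\rangle.$$

*Proof.* Let $K(X)=H(S_0\cup X)-H(S_0)$ for $X\subseteq V$. By Lemma 1, all marginal gains of $K$ are at most $\tau$. By (1) and submodularity,

$$D^K\le D\le D^{H|_V},$$

where $H|_V$ is the restriction of $H$ to $V$.

The upper inequality places $Y$ below a base of $H|_V$, so $Y(V\setminus O)\le H(U\setminus O)$. Put $E=D-D^K\ge0$, and let $Y^E,A^E,v^E$ be the corresponding nonnegative vectors. Since $Y^K(V)=K(V)$,

$$H^*(O)\le H(U)-Y(V\setminus O)=H(S_0)+Y^K(O\cap V)-Y^E(V\setminus O).$$

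Add $H(O)\le H(S_0)+K(O\cap V)$ and apply Lemma 3:

$$F(O)\le2H(S_0)+2A^K(V)+\langle v^K,\mathbf 1_{O\cap V}-x\rangle-Y^E(V\setminus O).$$

Since $w\le2$ and $c_i\le\eta$, both cases of (3) give $x_iv_i^E\le2A_i^E+Y_i^E$. Therefore

$$-Y^E(V\setminus O)\le2A^E(V)+\langle v^E,\mathbf 1_{O\cap V}-x\rangle.$$

It follows that $F(O)\le2(F(S_0)+A(V))+\langle v,\mathbf 1_{O\cap V}-x\rangle$.

Finally, $D$ is at most the gradient of $z\mapsto\mathbb EF(S_0\cup R(z))$. Integrating along the path that defines $A$ gives $F(S_0)+A(V)\le\mathbb EF(S_0\cup R(x))$. $\square$

**Proof of Theorem 1.** The two scans and each of the $T$ rounds use $O(n)$ evaluations. By Lemma 1 we may assume $M>0$.

Let $O$ be optimal, and put $z=(1-2\varepsilon)\mathbf 1_{O\cap V}$, so that $z(V)\le r$. Consider

$$\Phi(x)=\sum_{i\in V}\Bigl(z_i\ln\frac{z_i}{x_i}-z_i+x_i\Bigr)\ge0.$$

Initially $\Phi(x^1)\le k\ln(en/k)$. Since $\ln(1+\varepsilon u)\ge\varepsilon(1-\varepsilon)u$ for $u\in[0,1]$,

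$$\Phi(\tilde x)-\Phi(x^j)\le\frac\varepsilon{5\tau}\langle\hat v^j,x^j-(1-\varepsilon)z\rangle.$$

Rescaling and capping do not increase $\Phi$:

$$\Phi(x^{j+1})-\Phi(\tilde x)\le\sum_i(z_i-x_i^{j+1})\ln\frac{\tilde x_i}{x_i^{j+1}}\le\bigl(z(V)-x^{j+1}(V)\bigr)\ln\frac1\lambda\le0.$$

The first inequality uses $\ln u\le u-1$. For the second, each logarithm is at least $\ln(1/\lambda)$, with equality unless $x_i^{j+1}=1\ge z_i$. For the third, $\lambda<1$ implies $x^{j+1}(V)=r$.

Let $\zeta=(1-\varepsilon)(1-2\varepsilon)$. Telescoping and Lemma 1 give

$$\frac1T\sum_{j=1}^T\langle\hat v^j,\zeta\mathbf 1_{O\cap V}-x^j\rangle\le\frac{5\tau k\ln(en/k)}{\varepsilon T}\le\varepsilon\,\mathrm{OPT}.$$

Take expectations, using $\mathbb E[\hat v^j\mid x^j]=v(x^j)$. At each $x^j$, combine Lemma 4 for $O$ and for $\varnothing$ with weights $\zeta$ and $1-\zeta$. For $Z=S_0\cup R(x^J)$, this yields

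$$\mathbb EF(Z)\ge\tfrac12(\zeta-\varepsilon)\mathrm{OPT}\ge(\tfrac12-2\varepsilon)\mathrm{OPT}.$$

It remains to account for oversized samples. Given $x^J$, the size $|Z|$ has mean at most $(1-\varepsilon)k$ and variance at most $k$. By Chebyshev's inequality, $\Pr[|Z|>mk]\le1/(m^2\varepsilon^2k)$ for every integer $m\ge1$. Also $F(Z)\le2H(Z)\le2\lceil|Z|/k\rceil\mathrm{OPT}$. Hence

$$\mathbb E\bigl[F(Z)\mathbf 1_{|Z|>k}\bigr]\le\frac{2(1+\pi^2/6)}{\varepsilon^2k}\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}.$$

Subtracting this loss proves the theorem. $\square$

**Proof of Theorem 3.** Tightness was shown in Section 4.2. For the lower bound, let $O$ be optimal with $|O|=k$. We may assume $P_k\ne O$. Define

$$m_t=|O\setminus P_t|\ge1,\qquad \theta_t=\frac{|P_t\setminus O|}{m_t},\qquad d_t=F(P_{t+1})-F(P_t).$$

The sequence $\theta_t$ is nondecreasing, with $\theta_0=0$ and $\theta_k=1$. Put

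$$g_t=H(O)-F(P_t),\qquad h_t=H^*(O)-\sum_{s<t:\ \pi_{s+1}\in O}d_s.$$

Every earlier gain of $F$ bounds the current gain of $H$ from above. Therefore

$$\frac{m_td_t}\kappa\ge\sum_{i\in O\setminus P_t}\Delta_H(i\mid P_t)\ge H(O\cup P_t)-H(P_t)\ge\max\{g_t,h_t\}.\tag{6}$$

To verify the bound by $h_t$, let $\bar O=U\setminus O$ and write

$$H^*(O)=\bigl[H(U)-H(\bar O\cup P_t)\bigr]+\bigl[H(\bar O\cup P_t)-H(\bar O)\bigr].$$

By submodularity, the first bracket is at most $H(O\cup P_t)-H(P_t)$. The second is at most the sum subtracted in the definition of $h_t$.

Let $\theta^\star=1-\rho_\kappa/\kappa$, and define the nonincreasing functions

$$\alpha(\theta)=\max\{0,1-e^{\kappa(\theta-\theta^\star)}\},\qquad \beta(\theta)=\kappa\bigl(1-\max\{\theta,\theta^\star\}\bigr).$$

Both equal $\rho_\kappa$ at $0$ and vanish at $1$. The function $\phi=1-\alpha-\beta$ has derivative $\kappa(1-\alpha)$. It is therefore convex and $\kappa$-Lipschitz. Since $\phi(1)=1$, it also satisfies $\phi(\theta)\ge\theta$.

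Consider the potential $\Psi_t=F(P_t)+\alpha(\theta_t)g_t+\beta(\theta_t)h_t$. By (6),

$$\Psi_{t+1}-\Psi_t\ge d_t\Bigl[1-\alpha(\theta_{t+1})-\mathbf 1[\pi_{t+1}\in O]\,\beta(\theta_{t+1})-\frac{m_t}\kappa\bigl(\phi(\theta_{t+1})-\phi(\theta_t)\bigr)\Bigr].$$

If $\pi_{t+1}\notin O$, then $\theta_{t+1}-\theta_t=1/m_t$. By convexity, the last subtracted term is at most $1-\alpha(\theta_{t+1})$.

If $\pi_{t+1}\in O$, then $m_t(\theta_{t+1}-\theta_t)=\theta_{t+1}$. The last subtracted term is then at most $\theta_{t+1}\le\phi(\theta_{t+1})$.

In both cases the bracket is nonnegative. Consequently,

$$F(P_k)=\Psi_k\ge\Psi_0=\rho_\kappa\bigl(H(O)+H^*(O)\bigr)=\rho_\kappa\,\mathrm{OPT}.\qquad\square$$
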